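# Sharp Convergence Rates and a Multilevel Math Programming Heuristic for a General Class of Vehicle Routing and Scheduling Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the class of routing problems introduced by Federgruen and van Ryzin (1997a). Each of $n$ i.i.d. customers has a planar location and $d$ attributes, tours have bounded size and cost, and a tour tolerates lower attributes and suitably compensated changes of location. If the attributes have uniformly bounded conditional densities given the location, the expected optimal cost exceeds its linear limit by $O(n^{(d+1)/(d+2)})$. The earlier bound, $O(n^{(d+3)/(d+4)})$, required Lipschitz densities. Our bound is one case of an estimate that holds for every distribution and is expressed through a concentration function of the attributes. A randomized heuristic attains it without knowing the distribution, in polynomial time for a fixed maximum tour size.

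Over the class, the estimate is best possible up to a constant factor for every concave order of growth of the concentration function. Even with uniform customers, the integrality gap of the set covering relaxation can have order $n^{(d+1)/(d+2)}$. We also remove all distributional hypotheses from the limit theorem: for i.i.d. customers with any law, the asymptotic cost is a limit of finite linear program values, and the set covering relaxation is asymptotically tight.

(*Vehicle Routing; Linear Programming; Probabilistic Analysis; Rates of Convergence; Integrality Gap*)

## Introduction and Overview

Much of the probabilistic theory of vehicle routing problems (VRPs) rests on treating nearby customers as interchangeable. This idea underlies the analysis of the unit-demand problem by Haimovich and Rinnooy Kan (1985) and of unsplit demands by Bramel et al. (1992). It also underlies the proof by Bramel and Simchi-Levi (1997) that the set covering relaxation of the time window problem has a vanishing relative gap.

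Federgruen and van Ryzin (1997a), henceforth FvR, extended the idea to a broad class of problems, allowing a customer's $d$ attributes to depend on its location. They round customers to a grid of mesh $h$ and solve a linear program over the resulting types. Their main result (Theorem 4) assumes conditional attribute densities that are almost everywhere continuous. It identifies the asymptotic cost per customer, $\gamma$, with the limit of these linear programs, and the error at mesh $h$ is $O(h)$ for bounded Lipschitz densities. For such densities their Theorem 6 gives

$$n\gamma\le E[\text{optimal cost}]\le n\gamma+O\big(n^{(d+3)/(d+4)}\big).$$

To our knowledge, these are still the best results for the class as a whole.

Rounding to a single grid has two drawbacks. First, supply and demand are balanced separately for each of about $h^{-(d+2)}$ types. This adds a sampling error of order $(nh^{-(d+2)})^{1/2}$ to the discretization error $nh$, and the two together produce the exponent above. Second, rounding can give the wrong limit. Suppose that each vehicle costs one and serves at most two customers, subject to two unit capacities. Let the loads be $(U,1-U)$ with $U$ uniform. Almost surely no two customers can share a vehicle, so $\gamma=1$. Yet once loads are rounded down, the linear program has value $1/2$ on every grid.

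In this paper we remove both drawbacks. Averaging tour costs over grid cells, in place of rounding, gives the correct limit for every distribution (Theorem 1). Our main result (Theorem 2) bounds the excess over $n\gamma$, for both the optimal solution and a heuristic, by a constant multiple of

$$\rho_n=\inf_{0<h\le 1}\big\{n\,\omega(h)+h^{-(d+1)}\big\}. \tag{1}$$

Here $\omega$ is a concentration function of the attributes, defined in §1.2. Bounded conditional densities give the order $n^{(d+1)/(d+2)}$, and conditional densities in $L^p$ give $n^{(d+1)/(d+2-1/p)}$. No continuity is needed. Theorem 3 shows that (1) is the true order for some problem in the class, whatever concave modulus is prescribed for $\omega$.

The heuristic draws tours from fractional solutions and treats their stops as slots for the real customers. A slot accepts any smaller customer in a thin tube. If slots are somewhat scarcer than customers, a tube behaves like a stable queue and wastes a bounded number of slots on average, however many customers it holds. Customers left over are served by a geometrically decreasing supply of slots in wider tubes.

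Several ingredients come from earlier work. Up-right matching was applied to multidimensional bin packing by Karp et al. (1984), and matching real items into model bins appears in Rhee and Talagrand (1993). Rhee and Talagrand (1991) and Federgruen and van Ryzin (1997b) characterize the limit in multidimensional and generalized packing problems. Dyadic hierarchies are a standard tool in random matching (Ajtai et al. 1984), and our Appendix is a form of chaining. Bramel et al. (1992) found the order $n^{2/3}$ for the capacitated VRP with uniform locations and demands. Theorem 1 is close in spirit to the work of Hladký et al. (2021) on tilings in graphons. Our lower bounds use the familiar count of points without a close partner, together with planted local configurations of the kind used by Frieze and Pegden (2017).

In §1 we define the problem class. In §2 we prove the limit theorem for arbitrary distributions. In §3 we present the heuristic and the rate of convergence, and deduce an $O(n^{2/3})$ integrality gap on every instance of the classical VRP with demands bounded away from zero. In §4 we prove the lower bounds. These concern the class, and particular members may converge faster. Our probabilistic results are for i.i.d. customers; we do not treat the stationary sequences that FvR also allow in their limit theorem.

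## 1. The Class of Routing Problems

### 1.1. Definitions and Assumptions

A *customer* is a point $a=(x(a),w(a))$ of $\mathcal X=[0,1]^2\times[0,1]^d$, where $d\ge1$. A *tour* $\tau$ is a sequence of $|\tau|\geq 1$ customers. A problem consists of a Borel set $\Omega$ of feasible tours and a Borel cost function $c$ on $\Omega$. Vector inequalities are componentwise, and $\mathbf 1=(1,\dots,1)$. We use three properties, with constants $M\geq 1$, $C>0$ and $K,L\geq0$.

**R1.** *Every one-customer tour is feasible. Deleting a customer from a longer feasible tour leaves a feasible tour of no greater cost.*

**R2.** *Every $\tau\in\Omega$ has $|\tau|\le M$ and $0\le c(\tau)\le C$.*

**R3.** *Let $\tau=(b_1,\dots,b_m)\in\Omega$ and $h\ge0$. If $a_1,\dots,a_m\in\mathcal X$ satisfy*
$$\|x(a_i)-x(b_i)\|_\infty\le h,\qquad w(a_i)\le w(b_i)-Lh\mathbf 1\qquad(1\le i\le m),$$
*then $(a_1,\dots,a_m)$ is feasible and costs at most $c(\tau)+Kmh$.*

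The class of FvR, defined by their properties P1–P7, satisfies R1–R3 under the conventions implicit in their analysis. These conventions are that costs are nonnegative and do not rise when a customer is dropped, that locations matter only through leg lengths, and that a square of side $h$ has diameter at most $\kappa h$ for a constant $\kappa$.

Indeed, R1 comes from P1 and P2, and R2 from P3, P4 and P7. Moving each stop by at most $h$ lengthens each leg by at most $2\kappa h$. If feasibility does not depend on distances, P4 and P7 give R3 with $L=0$. Otherwise P6 offsets the longer legs by shortening all service times, and R3 holds with $L=2\kappa/v$, where $v$ is the vehicle speed.

For a list $S$ of customers, $c^*(S)$ is the least cost of a partition of $S$ into feasible tours. The relaxation $c^{LP}(S)$ allows nonnegative weights on tours through distinct members of $S$, with each customer receiving total weight one. By R1 this is also the value of the set covering relaxation.

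We write $S^{(n)}$ for the first $n$ terms of an i.i.d. sequence with law $\mu$. By R1 and R2, changing one customer changes $c^*$ and $c^{LP}$ by at most $C$. For any function $f$ with this property, the inequality of McDiarmid (1989) states that

$$P\{|f(S^{(n)})-Ef(S^{(n)})|\ge s\}\le 2e^{-2s^2/(nC^2)}. \tag{2}$$

By the Borel–Cantelli lemma, these deviations are $O(\sqrt{n\log n})$ (a.s.).

We also need a continuous version of the relaxation. A *plan* for a finite measure $\nu$ on $\mathcal X$ is a measure $\pi$ on $\Omega$ such that

$$\int \#\{\text{stops of }\tau\text{ in }B\}\,\pi(d\tau)=\nu(B)\quad\text{for every Borel }B\subseteq\mathcal X .$$

Its cost is $c(\pi)=\int c\,d\pi$. Let $\Gamma$ be the infimum of the costs of plans for $\mu$.

### 1.2. The Concentration Function

Describe a customer by a *base point* and a *height*,

$$\xi(a)=(x,\;w^2-w^1,\dots,w^d-w^1),\qquad t(a)=w^1 .$$

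Raising all attributes by the same amount changes only the height. Let $\mu_\xi$ be the conditional law of the height given the base point, and define

$$q_\eta(\xi)=\sup_s\mu_\xi\big((s-\eta,s]\big),\qquad \omega(\eta)=E\,q_\eta(\xi).$$

Thus $\omega$ is the mean of the Lévy concentration function of $\mu_\xi$.

**LEMMA 1.** (a) *The function $\omega$ is nondecreasing, and $\omega(j\eta)\le j\omega(\eta)$ for integers $j\geq1$. For $\eta\le1$ we have $\omega(\eta)\ge\eta/2$. Consequently $\rho_n\ge\frac12 n^{(d+1)/(d+2)}$.*

(b) *Suppose that $\mu(dx,dw)=f(w\mid x)\,dw\,\mu_x(dx)$, with $\mu_x$ arbitrary. Then $\omega(\eta)\to0$ as $\eta\to0$. If $f\in L^p(\mu_x\otimes dw)$ with $1<p\le\infty$, then $\omega(\eta)\le(2^{d-1}\eta)^{1-1/p}\|f\|_p$.*

PROOF. (a) An interval of length $j\eta$ splits into $j$ intervals of length $\eta$, and $[0,1]$ is covered by at most $2/\eta$ half-open intervals of length $\eta$. For the last claim, distinguish whether $h\ge n^{-1/(d+2)}$ in (1).

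(b) Put $\zeta=(w^j-w^1)_{j\ge2}\in[-1,1]^{d-1}$. The map $w\mapsto(\zeta,t)$ preserves volume, so

$$\omega(\eta)=\iint\Big(\sup_s\int_{s-\eta}^s f\,dt\Big)\,d\zeta\,\mu_x(dx).$$

Dominated convergence gives the first claim. Hölder's inequality, applied first in $t$ and then in $(x,\zeta)$, gives the second. □

## 2. The General VRP with an Arbitrary Distribution

Extend the cost to all sequences of at most $M$ customers by setting $\tilde c(\tau)=c(\tau)$ on $\Omega$ and $\tilde c(\tau)=|\tau|C$ elsewhere. The customers of $\tau$ can always be served at cost at most $\tilde c(\tau)$.

For $h=2^{-J}$, partition $\mathcal X$ into dyadic cubes of side $h$. The cubes $i$ of probability $\mu_i>0$ are the *types*. A *column* $\sigma$ is a sequence of at most $M$ types, and its *box* is the product of these cubes. Let $a_{i\sigma}$ count the occurrences of $i$ in $\sigma$. Let $\bar c_\sigma$ be the mean of $\tilde c$ when the stops are drawn independently from $\mu$ conditioned on the respective cubes. Define

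$$\ell(h)=\min\Big\{\sum_\sigma\bar c_\sigma y_\sigma:\ \sum_\sigma a_{i\sigma}y_\sigma=\mu_i\ \text{ for all } i,\quad y\ge0\Big\}. \tag{3}$$

Every plan $\pi$ for $\mu$ gives a feasible solution of (3), in which $y_\sigma$ is the $\pi$-measure of the box of $\sigma$.

**THEOREM 1.** *Suppose that R1 and R2 hold, and let $\mu$ be arbitrary. Then $\gamma=\lim_{J\to\infty}\ell(2^{-J})$ exists, and*

$$\lim_{n\to\infty}\frac{c^*(S^{(n)})}{n}=\lim_{n\to\infty}\frac{c^{LP}(S^{(n)})}{n}=\gamma\qquad(a.s.).$$

*Moreover, $\Gamma\le\gamma\le\ell(h)$ for every dyadic $h$, and $n\gamma\le E\,c^{LP}(S^{(n)})$ for every $n$.*

PROOF. Fix $h$, let $y$ solve (3), and open $\lfloor ny_\sigma\rfloor$ copies of each column. Assign customers to stops of their own type in order of index. For each type, the numbers of stops and customers differ by $O(\sqrt n)$ in expectation. Dissolve the incomplete copies, and serve their customers and all unassigned customers individually. This costs $O(\sqrt n)$ in expectation. Given the types, the customers are independent, so a complete copy of $\sigma$ is served at expected cost at most $\bar c_\sigma$. Hence

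$$\limsup_n E\,c^*(S^{(n)})/n\le\ell(h). \tag{4}$$

Next fix $m$. Let $(y_\tau)$ be the first optimal basic solution, in a fixed ordering, of the program $c^{LP}(S^{(m)})$. Then $\pi=m^{-1}E\sum_\tau y_\tau\delta_\tau$ is a plan for $\mu$ of cost $E\,c^{LP}(S^{(m)})/m$.

We have $y_\tau\le1$, and each sequence of $j$ distinct sample points has law $\mu^{\otimes j}$. The part of $\pi$ carried by $j$-stop tours therefore has a density $f_j\le m^{j-1}$ with respect to $\mu^{\otimes j}$. The solution of (3) induced by $\pi$ costs $\sum_j\int\tilde c_hf_j\,d\mu^{\otimes j}$, where $\tilde c_h$ is the conditional expectation of $\tilde c$ given the box. By martingale convergence, $\tilde c_h\to\tilde c$ in $L^1(\mu^{\otimes j})$. Thus

$$\max\Big\{\Gamma,\ \limsup_{h\to0}\ell(h)\Big\}\le c(\pi)=E\,c^{LP}(S^{(m)})/m. \tag{5}$$

Since $c^{LP}\le c^*$, (4) and (5) show that $\ell(h)$, $E\,c^{LP}(S^{(n)})/n$ and $E\,c^*(S^{(n)})/n$ have a common limit. They also give the stated inequalities. Almost sure convergence follows from (2). □

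In the example of the Introduction, $\Gamma=1/2<\gamma=1$. We shall see that R3 and $\omega(0+)=0$ together rule this out.

## 3. Rates of Convergence

Throughout this section we assume R1–R3.

### 3.1. Problems with a Margin

For $\eta\ge0$, let $T_\eta(x,w)=(x,w+\eta\mathbf 1)$, acting on tours stop by stop. In the *problem with margin $\eta$*, a tour $\tau$ is feasible at cost $c_\eta(\tau)=c(T_\eta\tau)$ whenever $T_\eta\tau\in\Omega$. In addition, a customer $a$ with $T_\eta a\notin\mathcal X$ may be served alone at cost $C$; we call such a tour *exceptional*.

The problem with margin $\eta$ satisfies R1–R3 with the same constants. For a nonexceptional tour, apply these properties to $T_\eta\tau$. For an exceptional tour, every replacement is a one-customer tour and costs at most $C$. A subscript $\eta$ will mark quantities belonging to this problem.

**LEMMA 2.** $\Gamma_\eta\le\Gamma+C\omega(\eta)$.

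PROOF. Let $F_\xi$ be the distribution function of $\mu_\xi$, with quantile function $F_\xi^{-1}$, and write $q=q_\eta(\xi)$. If $q<u<1$ and $s=F_\xi^{-1}(u)$, then $F_\xi(s-\eta)\ge u-q$. Therefore

$$F_\xi^{-1}(u-q)\le F_\xi^{-1}(u)-\eta .$$

Generate a customer with law $\mu$ as $b=(\xi,F_\xi^{-1}(U))$, where $U$ is uniform on $(0,1)$ and independent of $\xi$. If $U>q$, give $b$ the *substitute* $a=(\xi,F_\xi^{-1}(U-q))$. Otherwise $b$ has no substitute. A substitute has the same location as $b$ and satisfies $w(a)+\eta\mathbf 1\le w(b)$. Its law is a measure $\mu'\le\mu$ of total mass $1-\omega(\eta)$.

Take any plan for $\mu$. At each stop $b$, sample from the conditional law of this construction given $b$. Replace $b$ by its substitute, or delete it if there is none, and discard empty tours. By R1, and R3 with $h=0$, the result is a plan for $\mu'$ with margin $\eta$ and no greater cost. Covering $\mu-\mu'$ by one-customer tours adds at most $C\omega(\eta)$. □

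### 3.2. Construction of the Heuristic

Fix $h=2^{-J}$. For the *levels* $k=0,\dots,J$, put

$$h_k=2^kh,\qquad \epsilon_k=3^{-(k+1)},\qquad p_k=2\epsilon_k,\qquad \eta_k=\begin{cases}Lh_k,&d=1,\\ (L+1)h_k,&d\ge2.\end{cases}$$

These satisfy

$$\sum_{j\le k}p_j=1-\epsilon_k,\qquad \sum_k p_k2^k\le2,\qquad \epsilon_J\le h. \tag{6}$$

Partition the space $[0,1]^2\times[-1,1]^{d-1}$ of base points into nested dyadic cubes of sides $h_k$. A *level-$k$ tube* consists of all customers whose base points lie in one cube of side $h_k$. There are $2^{d-1}h_k^{-(d+1)}$ such tubes.

A *draw* from a finite measure $\pi$ on tours is a random finite list of tours such that, for every bounded Borel $f\ge0$,

$$E\sum f(\tau)=\int f\,d\pi,\qquad E\,e^{\sum f(\tau)}\le\exp\int(e^f-1)\,d\pi . \tag{7}$$

A Poisson process with intensity $\pi$ is a draw. If $\pi=\sum y_\tau\delta_\tau$ with all $y_\tau\le1$, so is the list that includes each $\tau$ independently with probability $y_\tau$.

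Let $a_1,\dots,a_n$ be independent customers, not necessarily identically distributed, and let $\nu$ be the sum of their laws. We shall use two cases: an i.i.d. sample, and a deterministic list. For each $k$, let $\pi_k$ be a nonrandom plan for $\nu$ with margin $\eta_k$.

**Filling Procedure**

1. Take a draw from $p_k\pi_k$ for each $k$, independently of one another and of the customers. Call the stops of these tours *level-$k$ slots*.
2. Let a level-$k$ slot $b$ *accept* a customer $a$ if they lie in the same level-$k$ tube and $t(a)\le t(b)$. Find a maximum matching between slots and the customers they accept.
3. Put the matched customers in their slots and delete the empty slots. Serve each unmatched customer alone.

The central estimate does not depend on $n$ or $\nu$. It is proved in the Appendix.

**LEMMA 3.** *The expected number of empty slots is at most $504\cdot2^{d-1}Mh^{-(d+1)}$.*

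**LEMMA 4.** *The filling procedure yields a feasible solution of expected cost at most $\sum_kp_k\,c_{\eta_k}(\pi_k)+e(h)$, where*

$$e(h)=(2K+C)nh+504\cdot2^{d-1}CMh^{-(d+1)} .$$

PROOF. Suppose that a level-$k$ slot $b$ accepts $a$. Their locations differ by at most $h_k$ in each coordinate. Also $w(a)\le w(b)+h_k\mathbf 1$, and $w(a)\le w(b)$ if $d=1$. In either case $w(a)\le w(T_{\eta_k}b)-Lh_k\mathbf 1$.

By R1 and R3, a drawn tour $\tau$ therefore becomes either empty or a feasible tour of cost at most $c_{\eta_k}(\tau)+K|\tau|h_k$. This is also true of exceptional tours. By (6) and (7), the expected total cost of these tours is at most $\sum_kp_kc_{\eta_k}(\pi_k)+2Knh$.

The expected number of slots is $(1-\epsilon_J)n$. The expected number of unmatched customers is thus $\epsilon_Jn$ plus the expected number of empty slots. Each of them costs at most $C$, and Lemma 3 completes the proof. □

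**Multilevel Math Programming (MMP) Heuristic**

Given a list $S$ of $n$ customers, do the following for $J=0,\dots,\lceil\log_2n\rceil$.

1. For $k=0,\dots,J$, solve the linear program $c^{LP}_{\eta_k}(S)$. Its solution is a plan $\pi_k$ for $\nu=\sum_{a\in S}\delta_a$.
2. Run the filling procedure $(n+1)^2$ times independently, including each tour in a draw by an independent coin toss.

Return the cheapest solution found, and denote its cost by $c^H(S)$.

The heuristic makes no use of $\mu$. It solves $O(\log n)$ distinct linear programs with $n$ rows and $O(n^M)$ columns, and polynomially many bipartite matching problems. It is therefore polynomial for fixed $M$, provided that the feasibility and cost of a tour can be evaluated in polynomial time.

### 3.3. Analysis of the Heuristic

**THEOREM 2.** *Suppose that R1–R3 hold, and let $\mu$ be arbitrary. There is a constant $A$, depending only on $d,M,C,K,L$, with the following properties.*

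(a) *For every dyadic $h$, $\ \gamma\le\ell(h)\le\gamma+A\omega(h)$. If $\omega(0+)=0$, then $\gamma=\Gamma$.*

(b) *For every $n$,*
$$n\gamma\le E\,c^{LP}(S^{(n)})\le E\,c^*(S^{(n)})\le E\,c^H(S^{(n)})\le n\gamma+A\rho_n .$$

(c) *Almost surely, each of $c^{LP}(S^{(n)})$, $c^*(S^{(n)})$ and $c^H(S^{(n)})$ equals $n\gamma+O(\rho_n)$.*

PROOF. (a) Put $\eta=(L+1)h$, and let $\tau$ be feasible with margin $\eta$. By R3, every tour in the box of $\tau$ is feasible and costs at most $c_\eta(\tau)+K|\tau|h$. Inserting plans with margin $\eta$ into (3) and using Lemma 2, we get

$$\ell(h)\le\Gamma_\eta+Kh\le\Gamma+C\omega((L+1)h)+Kh .$$

Both claims now follow from Lemma 1(a) and the inequalities $\Gamma\le\gamma\le\ell(h)$.

(b) Only the last inequality remains to be proved. Fix $h=2^{-J}$ and set

$$\Delta(h)=2C\lceil L+1\rceil\, n\omega(h)+e(h).$$

By Lemma 1(a), $\omega(\eta_k)\le\lceil L+1\rceil2^k\omega(h)$. Lemma 2 and (6) then give

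$$\sum_kp_k\,n\Gamma_{\eta_k}+e(h)\le n\Gamma+\Delta(h). \tag{8}$$

We apply Lemma 4 twice. First take the i.i.d. sample, so that $\nu=n\mu$, with plans whose costs are arbitrarily close to $n\Gamma_{\eta_k}$. By (8),

$$E\,c^*(S^{(n)})\le n\Gamma+\Delta(h). \tag{9}$$

This holds for every problem satisfying R1–R3 with the given constants. Applying it to the problem with margin $\eta_k$ yields

$$E\,c^{LP}_{\eta_k}(S^{(n)})\le E\,c^*_{\eta_k}(S^{(n)})\le n\Gamma_{\eta_k}+\Delta(h). \tag{10}$$

Second, condition on $S^{(n)}=S$ and apply Lemma 4 to this deterministic list. One run of the filling procedure has expected cost at most

$$\Phi(S)=\sum_kp_k\,c^{LP}_{\eta_k}(S)+e(h).$$

By (8) and (10),

$$E\,\Phi(S^{(n)})\le n\Gamma+2\Delta(h)\le n\gamma+2\Delta(h).$$

Since $h\le2\omega(h)$, the quantity $\Delta(h)$ is at most a constant times $n\omega(h)+h^{-(d+1)}$. One of the meshes tried by the heuristic brings the latter within a factor $2^{d+1}$ of $\rho_n$. To see this, consider any $h$ in (1). If $h\ge1/n$, round it down to a power of two. If $h<1/n$, its value in (1) exceeds $n$, whereas $h=1$ gives at most $n+1$. This proves (b).

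(c) Use the mesh just chosen. Given $S$, the cost of one run lies in $[0,Cn]$. By Markov's inequality it exceeds its mean by more than $C$ with probability at most $n/(n+1)$. Hence

$$P\{c^H(S)>\Phi(S)+C\}\le e^{-(n+1)} .$$

The function $\Phi$, like $c^{LP}$, changes by at most $C$ when one customer changes. By (2) and the Borel–Cantelli lemma, almost surely,

$$n\gamma-O(\sqrt{n\log n})\le c^{LP}\le c^*\le c^H\le n\gamma+O(\rho_n)+O(\sqrt{n\log n}).$$

Lemma 1(a) gives $\rho_n\ge\frac12n^{2/3}$, which absorbs the fluctuation terms. □

**COROLLARY 1.** *Suppose that R1–R3 hold and that the attributes have conditional densities $f(w\mid x)$, with any law of locations. Then the error $\rho_n$ in Theorem 2 is $o(n)$. If $f\in L^p(\mu_x\otimes dw)$ with $1<p\le\infty$, then*

$$\rho_n=O\big(n^{(d+1)/(d+2-1/p)}\big).$$

*In particular, for bounded $f$ we have $\ell(h)=\gamma+O(h)$ and $\rho_n=O(n^{(d+1)/(d+2)})$.*

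PROOF. Use Lemma 1(b), taking $h=n^{-1/(d+2-1/p)}$ in (1) for the rate. □

REMARK. Theorem 6(b) of FvR also treats densities that are Lipschitz of order $s$ on all of $\mathbb R^d$. For $s\le1$, its exponent is at least $(d+3)/(d+4)$. For $s>1$, only constant functions satisfy the condition, so it applies to no density.

### 3.4. Problems with a Single Attribute

When $d=1$ and $L=0$, no margin is needed and the distribution drops out of the bound. This case includes the classical capacitated VRP with unsplit demands bounded away from zero.

**COROLLARY 2.** *Suppose that R1–R3 hold with $d=1$ and $L=0$. There is a constant $A=A(M,C,K)$ such that every list $S$ of $n$ customers satisfies*

$$c^*(S)\le E\,c^H(S)\le c^{LP}(S)+An^{2/3}.$$

*For every joint law $\mu$ of location and attribute, $E\,c^H(S^{(n)})\le n\gamma+2An^{2/3}$.*

PROOF. All $\eta_k$ vanish. Take $J=\lceil\frac13\log_2n\rceil$, so that $e(h)\le An^{2/3}$. Lemma 4 for the list $S$ gives the first claim. Lemma 4 for an i.i.d. sample gives $E\,c^{LP}(S^{(n)})\le E\,c^*(S^{(n)})\le n\Gamma+An^{2/3}$. The second claim follows, since $\Gamma\le\gamma$. □

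## 4. Lower Bounds

Both examples below have at most two stops per tour, and $|\cdot|$ denotes the Euclidean norm.

### 4.1. The Rate of Convergence

In the *shift problem*, every tour costs one, $w^1$ is a service time, and the other attributes are loads. Any customer may be served alone. Customers $(x,w)$ and $(x',w')$ may share a vehicle if

$$w^1+w'^1+|x-x'|\le1,\qquad w^j+w'^j\le1\quad(2\le j\le d).$$

Properties R1–R3 hold with $M=2$, $C=1$, $K=0$ and $L=\sqrt2$.

**THEOREM 3.** *Let $d\ge1$. Let $\varphi:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. There is a law $\mu$ with a density such that $\varphi\le\omega\le d\varphi$ on $[0,1]$ and, in the shift problem,*

$$E\,c^{LP}(S^{(n)})\ge n\gamma+\frac{\rho_n}{16(d+2d^{d-1})}\qquad\text{for every }n\geq 1 .$$

PROOF. Take independent variables as follows: $x$ is uniform on $[0,1]^2$; $U_2,\dots,U_d$ are uniform on $[-1,1]$; and $V$ has density $\varphi'(|v|)/2$ on $[-1,1]$. Set $U_1=-\sum_{j\ge2}U_j$ and

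$$w^j=\frac12+\frac{V+U_j}{2d}\in[0,1].$$

The base point determines $x$ and the $U_j$ and is independent of $V$. The density of $V$ is symmetric and unimodal, so $\omega(\eta)=\varphi(\min\{d\eta,1\})$. This lies between $\varphi(\eta)$ and $d\varphi(\eta)$.

Pairing $(x,w)$ with $(x,\mathbf 1-w)$ gives a plan of cost $1/2$, and no plan is cheaper. By Theorem 2(a), $\gamma=1/2$.

For a feasible pair, the slacks $s_j=1-w^j-w'^j$ are nonnegative and sum to $-(V+V')/2$. Hence $V+V'\le0$. Choose $r\in(0,1)$ such that

$$n\,d^{d-1}r^{d+1}\varphi(r)=\tfrac12 ,$$

and call a feasible pair *tight* if $V+V'\ge-r$. In a tight pair each $s_j$ is at most $r/2$, and so

$$|x-x'|\le r/2,\qquad V+V'\in[-r,0],\qquad U_j+U_j'\in[-dr,r].$$

An independent customer thus forms a tight pair with a given one with probability at most $r^2\varphi(r)(dr)^{d-1}=1/(2n)$.

Call a customer *stranded* if $|V|\le r$ and it belongs to no tight pair in the sample. Each customer is stranded with probability at least $\varphi(r)/2$.

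Let $\psi(v)$ be $v/(2r)$ truncated to $[-1,1]$. Put $u=\psi(V)+\frac14$ for stranded customers and $u=\psi(V)$ for the others. Then $u\le1$. A feasible pair has $\psi(V)+\psi(V')\le0$, because $\psi$ is odd and nondecreasing. If its first member is stranded, then

$$\psi(V')\le\psi(-V-r)=-\psi(V)-\tfrac12 .$$

Thus $u+u'\le0$ for every feasible pair, and the prices $(1+u)/2$ are feasible for the dual of $c^{LP}$. Since $E\psi(V)=0$, weak duality gives

$$E\,c^{LP}(S^{(n)})\ge n/2+n\varphi(r)/16 .$$

Finally, taking $h=r$ in (1) gives $\rho_n\le(d+2d^{d-1})\,n\varphi(r)$. □

For $\varphi(v)=v^\theta$, the error has exact order $n^{(d+1)/(d+1+\theta)}$. The density is bounded if $\theta=1$, and lies in $L^p$ if $\theta>1-1/p$. None of the exponents in Corollary 1 can therefore be lowered.

### 4.2. The Integrality Gap

Theorem 3 leaves open the possibility that $c^{LP}$ is much closer to $c^*$ than either is to $n\gamma$. The next example rules this out in general.

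In the *equipment problem*, every tour with at most two stops is feasible. Its cost is its Euclidean length, from a depot at the origin, plus $\sum_j\max_{a\in\tau}w^j(a)$. The second term charges for equipping the vehicle to meet the highest requirement of each kind. Properties R1–R3 hold with $L=0$.

**THEOREM 4.** *Let $d\ge1$, and let $\mu$ have a bounded density that is bounded away from zero on some nonempty open set. In the equipment problem there is an $\alpha>0$ such that, for all large $n$,*

$$E\big[c^*(S^{(n)})-c^{LP}(S^{(n)})\big]\ge\alpha\, n^{(d+1)/(d+2)} .$$

PROOF. Put $D=d+2$ and $\|(x,w)\|=|x|+\frac12\sum_j|w^j|$. All balls refer to this norm. Tour costs are

$$c(a)=2\|a\|,\qquad c(a,b)=\|a\|+\|b\|+\|a-b\| .$$

Therefore $c^*(S)=\sum_{a\in S}\|a\|+\Lambda(S)$. Here $\Lambda(S)$ is the least length of a graph in which each customer has exactly one edge, leading to another customer or to the origin. The same decomposition holds for the relaxation.

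Let $k_0$ be the largest number of unit vectors with pairwise distances greater than $1/2$. A cubic grid provides $N$ points $z_1,\dots,z_N$ with pairwise distances at least one, such that the balls $B(z_i,1)$ lie in $B(0,R)$ with $R=O(N^{1/D})$. Fix an even $N$ so large that

$$(N-k_0)/4-k_0R\ge2,$$

and set $\delta=1/(3N)$ and $r=n^{-1/D}$.

Consider a ball $B(z,4Rr)$ that excludes the origin. Say that it holds a *cluster* if it contains exactly three customers in each ball $B(z+rz_i,\delta r)$ and no other customer. We claim that removing a cluster lowers $\Lambda$ by at least $2r$.

Take an optimal graph, and call an edge *external* if exactly one of its ends is in the cluster. Suppose there are more than $k_0$ external edges. Then two of them, $ab$ and $a'b'$, have outer ends $b,b'$ whose unit directions from $z$ differ by at most $1/2$. Label them so that $\beta=\|b-z\|\ge\beta'=\|b'-z\|\ge4Rr$. Then $\|b-b'\|\le\beta-\beta'/2$. Replace the two edges by $aa'$ and $bb'$, omitting the latter if both its ends are the origin. This saves at least

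$$(\beta+\beta'-2Rr)-(2Rr+\beta-\beta'/2)=\tfrac32\beta'-4Rr>0,$$

a contradiction. So there are at most $k_0$ external edges, and their number is even because $3N$ is even.

At least $N-k_0$ triples have no external edge. By parity, each of them has an edge to another triple, of length at least $(1-2\delta)r\ge r/2$. The edges inside the cluster thus have total length at least $(N-k_0)r/4$.

Now delete the cluster and its edges, and join the outer ends of the external edges in pairs. The new edges are longer in total than the external edges by at most $k_0Rr$. The net saving is at least $2r$, which proves the claim.

A cluster can instead be covered fractionally, with weight $1/2$ on each of the three pairs within each triple. This has length at most $3N\delta r=r$. If $Z$ disjoint balls hold clusters, we may remove the clusters one at a time and cover them in this way. It follows that $c^*(S)-c^{LP}(S)\ge rZ$.

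For large $n$, the given open set contains at least a constant times $n$ disjoint balls of radius $4Rr$ that exclude the origin. Each has probability at most $\beta_1/n$, and each of its $N$ small balls has probability at least $\beta_0/n$, for constants $\beta_0,\beta_1>0$. It holds a cluster with probability at least

$$\frac{n!}{(n-3N)!\,6^N}\Big(\frac{\beta_0}{n}\Big)^{3N}\Big(1-\frac{\beta_1}{n}\Big)^{n},$$

which is bounded away from zero. Hence $E[rZ]\ge\alpha n^{1-1/D}$. □

For uniform $\mu$, Theorem 4 and Corollary 1 show that both the expected integrality gap and $E\,c^*(S^{(n)})-n\gamma$ have exact order $n^{(d+1)/(d+2)}$. Theorem 4 also covers infinitely differentiable densities, so smoothness cannot improve the exponent. With $d=1$, it shows that the exponent in Corollary 2 is best possible for that subclass.

## Appendix

PROOF OF LEMMA 3. By the deficiency form of Hall's theorem, the number of empty slots is

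$$\max_{\mathcal B}\big(|\mathcal B|-|\mathcal N(\mathcal B)|\big),$$

where $\mathcal B$ ranges over sets of slots and $\mathcal N(\mathcal B)$ is the set of customers accepted by some member of $\mathcal B$. We bound this by a maximum over a finite nonrandom family, which we then estimate by exponential moments.

*Step 1: Profiles.* Let $\mathcal Q_k$ be the family of level-$k$ tubes. For $Q\in\mathcal Q_k$ with $k<J$, let $Q^+$ be the level-$(k+1)$ tube containing it. Set

$$\lambda_k=\frac{\epsilon_k}{3M},\qquad m_k=\frac{3}{\lambda_k\epsilon_k}.$$

For $Q\in\mathcal Q_k$, define $G_Q(s)=\nu\{a\in Q:t(a)\le s\}$. The *marks* of $Q$ are $t_{Q,0}=-\infty$ and

$$t_{Q,j}=\min\{s:G_Q(s)\ge jm_k\},\qquad 1\le j\le\nu(Q)/m_k .$$

A *profile* $g$ assigns to each tube $Q$ either the value $g(Q^+)$ or a mark of $Q$ exceeding $g(Q^+)$. At level $J$ we read $g(Q^+)=-\infty$. There are finitely many profiles, and they are nonrandom.

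Given a profile and $Q\in\mathcal Q_k$, put

$$I_Q=\{a\in Q:\ g(Q^+)<t(a)\le g(Q)\},$$
$$F_Q=\{a\in Q:\ t(a)>g(Q),\ \ G_Q(t(a))<G_Q(g(Q))+m_k\}.$$

Let $I_k$ and $F_k$ be the unions of these sets over $\mathcal Q_k$. The sets $I_0,\dots,I_J$ are disjoint, and $I_k\cap F_k=\emptyset$. Also $\nu(F_Q)\le m_k$, since $F_Q$ is an increasing union of sets of the form $\{a\in Q:g(Q)<t(a)\le s\}$, each of measure less than $m_k$.

Let $X(\cdot)$ count the customers in a set and $Y_j(\cdot)$ the level-$j$ slots. Define

$$Z_k(g)=\sum_{j\le k}Y_j(I_k)+Y_k(F_k)-X(I_k).$$

This depends only on the values of $g$ at levels $k,\dots,J$.

*Step 2: Every set $\mathcal B$ has a profile with $|\mathcal B|-|\mathcal N(\mathcal B)|\le\sum_kZ_k(g)$.* For $Q\in\mathcal Q_k$, let $s_Q$ be the greatest height of a level-$k$ slot of $\mathcal B$ in $Q$, or $-\infty$ if there is none. Let $\hat s_Q$ be the mark of index $\lfloor G_Q(s_Q)/m_k\rfloor$. Then

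$$\hat s_Q\le s_Q,\qquad G_Q(s_Q)<G_Q(\hat s_Q)+m_k . \tag{11}$$

Working down from level $J$, set $g(Q)=\max\{\hat s_Q,g(Q^+)\}$.

A customer in $I_Q$ has height at most $s_{Q'}$ for some tube $Q'\supseteq Q$, so it is accepted by a slot of $\mathcal B$. Hence $|\mathcal N(\mathcal B)|\ge\sum_kX(I_k)$.

Now consider a level-$j$ slot of $\mathcal B$, lying in $Q\in\mathcal Q_j$. If its height is at most $g(Q)$, it belongs to $I_k$ for some $k\ge j$. Otherwise it belongs to $F_Q$, by (11). In both cases it is counted in $\sum_kZ_k(g)$, which proves the assertion.

*Step 3: A fixed profile.* One tour contributes at most $M$ to $Z_k(g)$. For $0\le y\le\lambda_kM=\epsilon_k/3$ we have $e^y-1\le(1+\epsilon_k/3)y$. Independence of the customers gives

$$E\,e^{-\lambda_kX(I_k)}\le\exp\{-(\lambda_k-\lambda_k^2/2)\,\nu(I_k)\}.$$

Combining these facts with (6), (7) and the independence of the draws, we obtain

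$$
\begin{aligned}
\log E\,e^{\lambda_kZ_k(g)}
&\le\lambda_k\Big(1+\frac{\epsilon_k}{3}\Big)\big[(1-\epsilon_k)\nu(I_k)+p_k\nu(F_k)\big]-\lambda_k\Big(1-\frac{\lambda_k}{2}\Big)\nu(I_k)\\
&\le-\frac{\lambda_k\epsilon_k}{2}\,\nu(I_k)+12|\mathcal Q_k| .
\end{aligned}\tag{12}
$$

The last step uses $\lambda_k\le\epsilon_k/3$ and $2\lambda_kp_km_k=12$.

*Step 4: Counting profiles.* Put $H_k(g)=\sum_{l\ge k}\nu(I_l)/m_l$. Fix $Q\in\mathcal Q_l$ and the value $g(Q^+)$. If some mark of $Q$ exceeds $g(Q^+)$, let $j_0$ be the least index of such a mark. Then $G_Q(g(Q^+))<j_0m_l$, so the choice $g(Q)=t_{Q,j}$ with $j\geq j_0$ gives $\nu(I_Q)\ge(j-j_0)m_l$. Including the choice $g(Q)=g(Q^+)$, we find

$$\sum_{g(Q)}e^{-\nu(I_Q)/m_l}\le1+\frac1{1-e^{-1}}<e .$$

Apply this bound to the tubes of level $k$, then to those of level $k+1$, and so on. Summing over the restrictions of profiles to levels $k,\dots,J$ gives

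$$\sum_ge^{-H_k(g)}\le\exp\sum_{l\ge k}|\mathcal Q_l|\le e^{2|\mathcal Q_k|}. \tag{13}$$

*Step 5: Summing over levels.* Define

$$W_k(g)=Z_k(g)+\frac{\epsilon_k}{2}\nu(I_k)-\frac{H_k(g)}{\lambda_k}.$$

Since $\sum_{k\le l}\lambda_k^{-1}\le\frac32\lambda_l^{-1}=\frac12\epsilon_lm_l$, we have $\sum_kH_k(g)/\lambda_k\le\sum_l\frac12\epsilon_l\nu(I_l)$. Therefore $\sum_kZ_k(g)\le\sum_kW_k(g)$ for every profile.

The variable $W_k(g)$ depends only on the restriction of $g$ to levels $k,\dots,J$. By Jensen's inequality, (12) and (13), with the sum again over these restrictions,

$$E\max_gW_k(g)\le\frac1{\lambda_k}\log\sum_gE\,e^{\lambda_kW_k(g)}\le\frac{14|\mathcal Q_k|}{\lambda_k}=126\,M\,3^k|\mathcal Q_k| .$$

Finally, $|\mathcal Q_k|=2^{d-1}h^{-(d+1)}2^{-k(d+1)}$ and $2^{d+1}\ge4$. By Step 2, the expected number of empty slots is at most

$$126\cdot2^{d-1}Mh^{-(d+1)}\sum_{k\ge0}(3/4)^k=504\cdot2^{d-1}Mh^{-(d+1)} .\qquad\square$$

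## References

Ajtai, M., J. Komlós, and G. Tusnády, "On Optimal Matchings," *Combinatorica*, 4 (1984), 259–264.

Bramel, J., E. G. Coffman, P. W. Shor, and D. Simchi-Levi, "Probabilistic Analysis of the Capacitated Vehicle Routing Problem with Unsplit Demands," *Oper. Res.*, 40 (1992), 1095–1106.

Bramel, J. and D. Simchi-Levi, "On the Effectiveness of Set Covering Formulations for the Vehicle Routing Problem with Time Windows," *Oper. Res.*, 45 (1997), 295–301.

Federgruen, A. and G. van Ryzin, "Probabilistic Analysis of a Combined Aggregation and Math Programming Heuristic for a General Class of Vehicle Routing and Scheduling Problems," *Management Sci.*, 43 (1997a), 1060–1078.

Federgruen, A. and G. van Ryzin, "Probabilistic Analysis of a Generalized Bin Packing Problem and Applications," *Oper. Res.*, 45 (1997b), 596–609.

Frieze, A. and W. Pegden, "Separating Subadditive Euclidean Functionals," *Random Structures and Algorithms*, 51 (2017), 375–403.

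Haimovich, M. and A. H. G. Rinnooy Kan, "Bounds and Heuristics for Capacitated Routing Problems," *Math. Oper. Res.*, 10 (1985), 527–542.

Hladký, J., P. Hu, and D. Piguet, "Tilings in Graphons," *European J. Combinatorics*, 93 (2021); arXiv:1606.03113.

Karp, R. M., M. Luby, and A. Marchetti-Spaccamela, "A Probabilistic Analysis of Multidimensional Bin Packing Problems," *Proc. 16th ACM Symposium on Theory of Computing*, 1984, 289–298.

McDiarmid, C., "On the Method of Bounded Differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989, 148–188.

Rhee, W. T. and M. Talagrand, "Multidimensional Optimal Bin Packing with Items of Random Size," *Math. Oper. Res.*, 16 (1991), 490–503.

Rhee, W. T. and M. Talagrand, "On Line Bin Packing with Items of Random Size," *Math. Oper. Res.*, 18 (1993), 438–445.
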